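\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[hmargin=2.8cm,vmargin=3cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rs}{R_{\mathrm{stat}}}
\newcommand{\Rd}{R_{\mathrm{dyn}}}
\newcommand{\Ri}{R_{\mathrm{ign}}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Forecast Aggregation with More Signals than Experts:\\ Sharp Bounds for Typical Evidence Matrices}
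\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An aggregator repeatedly observes the forecasts of $n$ Bayesian experts, each of whom sees a subset of $m$ conditionally independent signals. Babichenko and Garber showed that if the evidence matrix is injective, he can learn to forecast as well as if he saw the signals. For a typical (uniformly random) matrix this guarantee ends at $m=n$. We determine what can be achieved beyond that point.

In a static environment the optimal regret per period is $(c_*+o(1))\Lambda(m/n)/n$, provided that $m/n$ is bounded away from $1$ and $\ln m=o(\sqrt n)$. Here $c_*\approx0.240$ and the function $\Lambda$ are explicit, and $\Lambda(\alpha)\sim2\ln\alpha$ for large $\alpha$. The lower bound holds against every algorithm, and the upper bound holds for all signal distributions. In a dynamic environment, the regret of an aggregator who knows the prior has the same order and a strictly larger constant. For an aggregator who does not know the prior, it is zero when $m<n$ and is bounded away from zero when $m\ge(1+\delta)n$.
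\end{abstract}

\section{Introduction}

How much is lost when a large body of evidence reaches a decision maker through a small number of forecasts? We study this question in the partial evidence model of Babichenko and Garber \cite{BG}. Three points have to be settled first:
\begin{itemize}
\item[(a)] Where do the known guarantees stop?
\item[(b)] What should be measured beyond that point?
\item[(c)] What is random, and what is adversarial?
\end{itemize}

\noindent\textbf{Where do the known guarantees stop?}
There are $m$ signals about a binary state, independent given the state. The evidence matrix $A\in\{0,1\}^{n\times m}$ records which of the $n$ experts sees which signal. Every expert reports her posterior, and the aggregator competes with the posterior given all the signals. It is shown in \cite{BG} that sublinear regret is achievable when $A$ is injective, and is not achievable when $\ker A$ contains a vector with a nonzero sum. Injectivity requires $m\le n$. Yet a panel of ten weather forecasters surely draws on more than ten measurements.

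\noindent\textbf{What should be measured beyond that point?}
When regret is linear in time, its slope is what matters. We call the best slope that can be guaranteed under logarithmic loss the \emph{regret rate}. The impossibility proof in \cite{BG} rests on two particular signal profiles. It shows that the rate is positive, and leaves open whether it is negligible or close to the trivial bound $\ln2$.

\noindent\textbf{What is random, and what is adversarial?}
The matrix is drawn once, at random. An adversary who sees it then chooses the prior and the distributions of the signals, without any restriction. In a \emph{static} environment he chooses once, and in a \emph{dynamic} environment he chooses in every period. The aggregator is either told the prior (\emph{prior-aware}) or not (\emph{prior-ignorant}).

\subsection{Typical evidence matrices}
As in \cite[Remark 3.1]{BG}, a \emph{typical} matrix is one whose entries are independent fair bits. That remark treats the case where $m/n$ is bounded by a constant smaller than $1$. Our subject is the other side of the threshold. There the signals cannot be recovered by inverting $A$. However, every signal is seen by roughly half of the experts, so one may hope to count every signal roughly once. The question is what this approximation costs, and whether some other use of the forecasts costs less.

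\subsection{Summary of Results}
Our main result (Theorem \ref{th:stat}) gives the static regret rate of a typical matrix, including the leading constant. For instance, the rate is about $0.27/n$ when $m=2n$, and about $0.48\ln(m/n)/n$ when $m\gg n$. Gaussian signals turn out to be asymptotically the worst case, and knowing the prior does not help.

In the dynamic environment, we determine the rate of the prior-aware aggregator within a factor of two. This suffices to show that it exceeds the static rate by at least $12\%$ (Theorem \ref{th:dyn}). Both rates tend to zero as long as $m$ is subexponential in $n$. Thus the positive results of \cite{BG} survive, in approximate form, far beyond injectivity.

They do not survive for the prior-ignorant aggregator in a dynamic environment. He is known to fail on the identity matrix \cite[Proposition 2]{BG}. We show that on a typical matrix he learns the optimal aggregation when $m<n$, but loses a constant per period once $m/n$ is bounded above $1$ (Theorem \ref{th:ign}).

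\begin{table}[h]
\centering
\caption{The regret rate of a typical matrix when $n\to\infty$ and $m/n\to\alpha$.}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & $\alpha<1$ & $\alpha>1$\\ \hline
static, either aggregator & $0$ & $c_*\Lambda(\alpha)/n$, where $c_*\approx0.240$\\ \hline
dynamic, prior-aware & $0$ & between $0.27\Lambda(\alpha)/n$ and $0.55\Lambda(\alpha)/n$\\ \hline
dynamic, prior-ignorant & $0$ & between $0.03(1-1/\alpha)$ and $0.08$\\ \hline
\end{tabular}
\end{table}

\subsection{Techniques}
A linear combination of the experts' log-odds counts each signal with some weight, and the correct weight is $1$. Let $\eps(A)$ be the least achievable value of the largest error in these weights. Duality provides a kernel vector that certifies $\eps(A)$. We use its coordinates as the variances of Gaussian signals, and obtain the lower bound $c_*\eps(A)^2$. For a random matrix, $\eps(A)$ is determined by whether a random subspace meets a certain cone.

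The main work is to match the constant $c_*$, since the adversary may use signals that are far from Gaussian. We split the log-likelihood ratio of each signal into a small part and a large part. Either the state is nearly determined, in which case mistakes are cheap, or only a few large parts are nonzero. In the second case the aggregator recovers the large parts from the \emph{disagreement} among the experts, as in sparse recovery, and corrects their weights. The remaining error is a sum of small independent terms. Finally, we show that if this error has variance $v$, then the signals contain a Gaussian experiment of strength at least $v$. This limits the damage that the error can cause.

\subsection{Related Literature}
\subsubsection{Forecast aggregation}
The model and its linearization are those of \cite{BG}; we refer to the numbering of the arXiv version. The ignorant aggregator of Bayesian forecasts goes back to Arieli, Babichenko and Smorodinsky \cite{ABS}. Chen, Peng and Tang \cite{CPT} recently studied log-odds rules in that one-shot problem with two experts. Neyman and Roughgarden \cite{NR} learn the best logarithmic pool, and Lin and Chen \cite{LC} learn the best function of the reports. These two benchmarks exclude the information that the reports fail to convey, which is the quantity that we measure.

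The closest line of work concerns the partial information model of Satop\"a\"a, Pemantle and Ungar \cite{SPU}. Neyman \cite{Ney} and Frongillo, Monroe, Neyman and Waggoner \cite{FMNW} study worst-case aggregation in a version of it where a sum of independent variables is estimated under square loss. In that setting the worst-case relative error of a linear rule is the largest squared error in its weights, and Gaussian signals supply hard instances. We borrow both ideas. Their bounds concern the worst pattern of overlap, where ordinary forecasts are nearly useless. We treat typical patterns and a binary state, where the loss depends on the whole distribution of each signal and not only on its variance.

\subsubsection{Probability and geometry}
We use the statistical dimension of a cone \cite{ALMT}, the universality theorem of Oymak and Tropp \cite{OT}, the restricted isometry property \cite{BDDW}, and the relation between mutual information and mean square error \cite{GSV}. The scale $\sqrt{\ln(m/n)}$ is familiar from random sign polytopes \cite{GH}, and the link between half-space probabilities and random convex hulls is developed in \cite{HLO}. Splitting likelihood ratios into a Gaussian part and a jump part is classical \cite{LeCam}.

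\section{Model}
The state is $\omega\in\{-1,1\}$, with prior $\mu=\Pro(\omega=1)\in(0,1)$. The signals $s_1,\dots,s_m$ take values in arbitrary measurable spaces. Given $\omega=\pm1$ they are independent, with laws $C_j^\pm$. We write $C$ for the prior together with these laws, and call it a \emph{structure}. Expert $i$ reports the probability of $\omega=1$ given the signals $s_j$ with $A(i,j)=1$. The \emph{optimal forecast} is $\Pro(\omega=1\mid s_1,\dots,s_m)$.

In period $t$ the state and the signals are drawn afresh from a structure $C_t$, while $A$ stays fixed. In a static environment all the $C_t$ coincide, and in a dynamic one they form an arbitrary sequence. The aggregator sees the current reports and all past reports and states. If he is prior-aware, he also sees the current prior. He announces a probability $r$, and loses $-\ln r$ if $\omega=1$ and $-\ln(1-r)$ otherwise. His \emph{regret} is his expected loss minus that of the optimal forecast.

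\begin{definition}
Let $R_T(A)$ be the infimum over algorithms of the worst-case total regret in $T$ periods. The \emph{regret rate} is $\limsup_T R_T(A)/T$. In the dynamic environment we denote it by $\Rd(A)$ for the prior-aware aggregator and by $\Ri(A)$ for the prior-ignorant one. In the static environment we denote it by $\Rs(A)$; every statement about $\Rs$ holds for both aggregators.
\end{definition}

The definition allows the algorithm to depend on $A$, whereas the aggregator of \cite{BG} knows neither $A$ nor $m$. This does not affect the rate. Given countably many algorithms with weights $\pi_k$ summing to $1$, their Bayesian mixture loses at most $\ln(1/\pi_k)$ more than algorithm $k$ on every sequence \cite[Chapter 9]{CBL}. Giving each $n\times m$ matrix the weight $2^{-(n+1)m}$ yields a single algorithm for all matrices, at an additional total cost of $(n+1)m\ln2$. We make no claim about its running time.

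In asymptotic statements $n\to\infty$ and $m=m(n)$. For a typical matrix, $o(1)$ denotes a quantity that tends to zero in probability, and ``w.h.p.'' means with probability tending to $1$.

\section{Results}
\subsection{Static Environment}

\begin{example}
In \cite[Example 1]{BG} one expert sees $s_1,s_2$ and another sees $s_2,s_3$. Adding their log-odds counts $s_2$ twice. Multiplying the sum by $2/3$ gives the signals the weights $(\frac23,\frac43,\frac23)$, each within $\frac13$ of the correct weight. No linear combination does better. Indeed, every achievable weight vector is orthogonal to $u=\frac13(1,-1,1)$, while $\one\cdot u=\frac13$ and $\|u\|_1=1$.
\end{example}

In general, we define the \emph{defect} of $A$ by
\begin{equation}\label{eq:dual}
\eps(A)=\min_{h\in\R^n}\|A^\top h-\one\|_\infty=\max\{\one\cdot u:\ Au=0,\ \|u\|_1\le1\},
\end{equation}
where the equality is linear programming duality. Let $g$ be a standard normal variable, and put
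\[
\mmse(v)=\E\big(1-\tanh(v+\sqrt v\,g)\big)^2,\qquad c_*=\frac12\max_{v>0}\,v\mmse(v).
\]
Thus $\mmse(v)$ is the least mean square error in estimating a fair sign $\omega$ from $\sqrt v\,\omega+g$. Numerically $c_*\approx0.240$. We prove in Section \ref{sec:thms} that $c_*<0.241$.

\begin{proposition}\label{pro:stat}
Every evidence matrix $A$, with $\eps=\eps(A)$, satisfies
\[
c_*\eps^2\le\Rs(A)\le4e^{-2}\eps^2+\eps^4 .
\]
\end{proposition}

Our main result is that for a typical matrix the lower bound is the truth, and that it can be evaluated. For $\alpha>1$ define $\Lambda(\alpha)$ by
\[
\frac1{\Lambda(\alpha)}=\max_{\lambda>0}\frac{1-\alpha\psi(\lambda)}{\lambda^2},\qquad\text{where }\ \psi(\lambda)=\E(|g|-\lambda)_+^2 .
\]
The function $1/\Lambda$ is finite, positive and convex, so $\Lambda$ is continuous. Since $\ln\psi(\lambda)\sim-\lambda^2/2$, we have $\Lambda(\alpha)\sim2\ln\alpha$ as $\alpha\to\infty$. Numerically $\Lambda(2)\approx1.13$.

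\begin{theorem}\label{th:stat}
Let $A$ be typical, with $\liminf m/n>1$ and $\ln m=o(\sqrt n)$. Then
\[
\Rs(A)=(c_*+o(1))\,\frac{\Lambda(m/n)}{n}.
\]
\end{theorem}

The theorem has a deterministic part and a probabilistic part. Call a sequence of evidence matrices \emph{incoherent} if there are matrices $B\in\R^{m\times n}$ with
\[
B\one=0\qquad\text{and}\qquad\sqrt{\ln 2m}\;\max_{j,k}|(BA-I)_{jk}|\to0 .
\]

\begin{proposition}\label{pro:inc}
Along every incoherent sequence of evidence matrices with $\eps(A)\to0$, we have $\Rs(A)=(c_*+o(1))\,\eps(A)^2$.
\end{proposition}

\begin{lemma}\label{lem:defect}
If $A$ is typical, $\liminf m/n>1$ and $\ln m=o(n)$, then $\eps(A)^2=(1+o(1))\Lambda(m/n)/n$.
\end{lemma}

\begin{remark}
We prove the exact constant only for $\ln m=o(\sqrt n)$. By Proposition \ref{pro:stat} and Lemma \ref{lem:defect}, the order $\Lambda(m/n)/n$ is correct for all $\ln m=o(n)$. For exponentially many signals the rate no longer tends to zero. Indeed, deleting columns cannot increase the defect, and Lemma \ref{lem:defect} provides submatrices whose defect tends to zero arbitrarily slowly.
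\end{remark}

\subsection{Dynamic Environment}
An unknown and changing prior acts like one more signal, which every expert sees. Accordingly, let $A^+=[\,\one\mid A\,]$.

\begin{proposition}\label{pro:dyn}
Every evidence matrix $A$, with $\eps=\eps(A)$, satisfies
\[
2e^{-2}\eps^2\le\Rd(A)\le4e^{-2}\eps^2+\eps^4 .
\]
The same bounds hold for $\Ri(A)$ with $\eps=\eps(A^+)$.
\end{proposition}

In particular, $\Rs$ and $\Rd$ vanish whenever all vectors in $\ker A$ sum to zero. This is the case raised in the footnote to \cite[Proposition 1]{BG}.

\begin{theorem}\label{th:dyn}
Let $A$ be typical, with $\liminf m/n>1$ and $\ln m=o(n)$. Then
\[
(2e^{-2}-o(1))\frac{\Lambda(m/n)}{n}\le\Rd(A)\le(4e^{-2}+o(1))\frac{\Lambda(m/n)}{n}.
\]
If $\ln m=o(\sqrt n)$, then w.h.p.\ $\Rd(A)\ge1.12\,\Rs(A)$.
\end{theorem}

The exact constant in Theorem \ref{th:dyn} remains open. Without knowledge of the prior, even the order of magnitude changes.

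\begin{theorem}\label{th:ign}
Let $A$ be typical. If $m<n$, then w.h.p.\ $\Ri(A)=0$. If $m-n\to\infty$, then w.h.p.\ $\Ri(A)\ge0.03\,(1-n/m)$. If $\ln m=o(n)$, then w.h.p.\ $\Ri(A)\le0.08$.
\end{theorem}

\section{Proofs}
We first prove the upper bounds (Sections \ref{sec:lin} and \ref{sec:inc}) and then the lower bounds (Sections \ref{sec:lbs} and \ref{sec:lbd}). The theorems are deduced in Section \ref{sec:thms}. Lemma \ref{lem:defect} is proved in Appendix \ref{ap:defect}. Table \ref{tb:not} lists the recurring notation.

\begin{table}[h]
\centering
\caption{Notation used in the proofs.}\label{tb:not}
\medskip
\begin{tabular}{|c|l|}
\hline
$y_0$ & Half the log-odds of the prior.\\ \hline
$y=(y_1,\dots,y_m)$ & Half the log-likelihood ratios of the signals.\\ \hline
$f$, $a$, $w$ & The reports, the optimal forecast, the aggregator's forecast.\\ \hline
$K(a,w)$ & Regret conditional on the signals.\\ \hline
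$Q$, $\rho$ & Geometric mean of the two signal laws, and its weight.\\ \hline
$\Xi$, $\xi_j$ & The sign matrix with entries $2A(i,j)-1$, and its columns.\\ \hline
\end{tabular}
\end{table}

\subsection{Regret in the log-likelihood space}
We represent a probability $x$ by $\frac12\ln\frac{x}{1-x}$. Let $y_0$ represent the prior, and let $y_j=\frac12\ln(dC_j^+/dC_j^-)(s_j)\in[-\infty,\infty]$. By Bayes' rule, the vector of reports and the optimal forecast are
\[
f=y_0\one+Ay\qquad\text{and}\qquad a=y_0+y_1+\dots+y_m .
\]
The forecast $w$ loses $\ln(2\cosh w)-\omega w$, and $\E[\omega\mid s]=\tanh a$. Hence its regret given the signals is $K(a,w)=\int_a^w(\tanh t-\tanh a)\,dt\ge0$, and
\begin{equation}\label{eq:K}
\cosh(a)K(a,a+u)=\int_0^u\frac{\sinh t}{\cosh(a+t)}\,dt\le\min\Big\{\cosh u-1,\ \tfrac12u^2e^{2|u|}\sech a\Big\}.
\end{equation}

In the upper bounds we may assume that $A$ has no zero column. Otherwise the defect is $1$, and announcing probability $\frac12$ suffices. An infinite $y_j$ then reveals the state to some expert. All our rules copy such an expert and incur no regret, so we specify them only for finite $y$.

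Let $M_j=\sqrt{dC_j^+\,dC_j^-}$, and let $\rho_j\le1$ be its total mass. If some $\rho_j=0$, the state is always revealed, so assume otherwise. Put
\[
Q=\bigotimes_{j=1}^m\frac{M_j}{\rho_j},\qquad\rho=\sech(y_0)\prod_{j=1}^m\rho_j .
\]
Under $Q$ the $y_j$ are finite and independent. On the set where $y_j$ is finite we have $dC_j^\pm=e^{\pm y_j}dM_j$, and the prior probabilities are $e^{\pm y_0}/(2\cosh y_0)$. Therefore, for every nonnegative function $\Phi$,
\begin{equation}\label{eq:Q}
\E[\Phi(y);\ y\text{ finite}]=\rho\,\E_Q[\Phi(y)\cosh a].
\end{equation}
Moreover $\E_Qe^{ty_j}\le1/\rho_j$ for $t=\pm1$, and by convexity for all $|t|\le1$. By independence,
\begin{equation}\label{eq:mgf}
\E_Q\cosh\Big(\sum_{j=0}^m\theta_jy_j\Big)\le\frac{\cosh(\theta_0y_0)}{\prod_j\rho_j}\le\frac1\rho\qquad\text{for all }\theta\in[-1,1]^{m+1}.
\end{equation}

\subsection{Proof of the upper bounds in Propositions \ref{pro:stat} and \ref{pro:dyn}}\label{sec:lin}

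\begin{lemma}\label{lem:lin}
Let $\eps\in[0,1]$, and let $b=\sum_{j=0}^m\theta_jy_j$ with all $|\theta_j|\le1$. The forecast $a+\eps b$ has regret at most $\min\{4e^{-2},\sqrt{6\rho}\}\,\eps^2+\eps^4$.
\end{lemma}
\begin{proof}
The power series gives $\cosh(\eps b)-1\le\eps^2b^2/2+\eps^4\cosh b$. By \eqref{eq:K}--\eqref{eq:mgf}, the regret is at most $\frac12\eps^2\rho\,\E_Qb^2+\eps^4$. Since $b^2\le4e^{-2}e^{|b|}\le8e^{-2}\cosh b$, we have $\rho\,\E_Qb^2\le8e^{-2}$. Since $b^4\le24\cosh b$, we also have $\rho\,\E_Qb^2\le\rho\sqrt{24/\rho}$.
\end{proof}

Let $h$ attain the minimum in \eqref{eq:dual}, and write $A^\top h=\one+\eps\theta$ with $\|\theta\|_\infty\le1$. The prior-aware aggregator can use the \emph{linear rule}
\[
w=y_0+h\cdot(f-y_0\one)=a+\eps\sum_{j=1}^m\theta_jy_j .
\]
The prior-ignorant aggregator takes the minimizer $h$ for $A^+$ and forecasts $h\cdot f$. This has the form $a+\eps(A^+)\sum_{j=0}^m\theta_jy_j$. In both cases Lemma \ref{lem:lin} gives the upper bound of Proposition \ref{pro:dyn}. The upper bound of Proposition \ref{pro:stat} follows by applying the next lemma to the linear rule.

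\begin{lemma}\label{lem:mix}
Consider finitely many rules of the form $w=\nu y_0+G(f)$, where $\nu\in\R$ and $G$ is a function. Suppose that for every structure, one of these rules has one-period regret at most $r$. Then $\Rs(A)\le r$.
\end{lemma}
\begin{proof}
In each rule, replace $y_0$ by every multiple of $1/T$ in $[-T,T]$. Add the two constant forecasts $w=\pm T$, and take the uniform Bayesian mixture. This algorithm does not use the prior, and mixing costs $O(\ln T)$. The loss is $2$-Lipschitz in $w$, so if $|y_0|\le T$ the rounding costs $O(1/T)$ per period. If $|y_0|>T$, one of the constant forecasts has expected loss $O(Te^{-2T})$ per period. The total regret is thus at most $rT+O(\ln T)$, uniformly over structures.
\end{proof}

\subsection{Proof of Proposition \ref{pro:inc}}\label{sec:inc}
The lower bound is part of Proposition \ref{pro:stat}, so we prove the upper bound. Let $h$ and $\theta$ be as in the linear rule. We may assume $0<\eps\le\frac12$. Choose positive numbers $\eta\to0$ such that all entries of $W=BA-I$ are at most $\eta^3/\sqrt{\ln2m}$ in absolute value. Let $\clip_\eta$ be the projection onto $[-\eta,\eta]$, and let $\varphi(t)=t-\clip_\eta(t)$.

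\subsubsection{The rules}
Fix $L\ge1$; we let $L\to\infty$ after $n\to\infty$. The aggregator computes $\hat y=Bf=y+Wy$, which does not require the prior. For every pair of multiples $\beta,\kappa$ of $\eta$ with $|\beta|\le1$ and $|\kappa|\le2m\eta$, put $\lambda_j=\theta_j-\beta\in[-2,2]$ and define the rule
\[
w=y_0+\frac{h\cdot(f-y_0\one)-\eps\clip_L(\hat N)}{1+\eps\beta},\qquad\text{where }\ \hat N=\kappa+\sum_{j=1}^m\lambda_j\varphi(\hat y_j).
\]
From now on sums run over $1\le j\le m$. With $b=\sum_j\lambda_jy_j$ we have $h\cdot Ay=(1+\eps\beta)\sum_jy_j+\eps b$. Therefore
\begin{equation}\label{eq:err}
w-a=\frac{\eps\hat D}{1+\eps\beta},\qquad\text{where }\ \hat D=b-\clip_L(\hat N).
\end{equation}

We apply Lemma \ref{lem:mix} to these rules together with the linear rule. If $\rho\le c_*^2/6$, then by Lemma \ref{lem:lin} the linear rule has regret at most $c_*\eps^2+\eps^4$. So fix an arbitrary sequence of structures with $\rho>c_*^2/6$. It suffices to choose $\beta$ and $\kappa$ for which the regret is at most $(c_*+O(1/L)+o(1))\eps^2$.

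In the rest of this proof, moments and norms of random variables are taken under $Q$ unless indicated otherwise. Constants in $O(\cdot)$ are absolute. Jensen's inequality gives $|\E y_j|\le\ln(1/\rho_j)$, and $\E y_j^2\le2(\E\cosh y_j-1)\le2(1/\rho_j-1)$. Since $\prod_j\rho_j>c_*^2/6$, it follows that
\begin{equation}\label{eq:sums}
\sum_j(1-\rho_j)=O(1),\qquad\sum_j|\E y_j|=O(1),\qquad\sum_j\E y_j^2=O(1).
\end{equation}

Put $x_j=\clip_\eta(y_j)$, $v_j=\Cov(x_j,y_j)$ and $v=\sum_jv_j$. Nondecreasing functions of the same variable have nonnegative covariance, and both $\clip_\eta$ and $\varphi$ are nondecreasing. Together with Cauchy--Schwarz, this gives
\begin{equation}\label{eq:vj}
\Var x_j\le v_j\le\min\{\E y_j^2,\ \eta\|y_j\|_2\}.
\end{equation}
In particular $v=O(1)$. Choose $\beta$ within $\eta$ of the weighted average $\sum_j\theta_jv_j/v$, or $\beta=0$ if $v=0$. Then choose $\kappa$ within $\eta$ of $\sum_j\lambda_j\E x_j$. Define
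\[
d_j=\lambda_j(x_j-\E x_j),\qquad D=\sum_jd_j .
\]
The $d_j$ are independent and centered, with $|d_j|\le4\eta$ and $\|d_j\|_2\le2\|y_j\|_2$. A weighted variance of numbers in $[-1,1]$ is at most $1$, so the choice of $\beta$ gives
\begin{equation}\label{eq:beta}
\sum_j\lambda_jv_j=O(\eta),\qquad\Var D\le\sum_j\lambda_j^2v_j\le v+O(\eta).
\end{equation}

\subsubsection{The large parts are recovered}
We show that $\hat D$ is close to $D$. By \eqref{eq:sums}, every coordinate of $W\E y$ is $O(\eta^3)$. Let $\zeta_k$ be independent fair signs. Symmetrization, followed by the maximal inequality for subgaussian variables conditionally on $y$, gives
\[
\E\max_j\big|(W(y-\E y))_j\big|\le2\,\E\max_j\Big|\sum_kW_{jk}\zeta_ky_k\Big|\le2\sqrt2\,\eta^3\,\E\Big(\sum_ky_k^2\Big)^{1/2}.
\]
Hence $e=\max_j|\hat y_j-y_j|$ has expectation $O(\eta^3)$. Suppose that $e\le\eta/2$. Then $\varphi(\hat y_j)=\varphi(y_j)=0$ unless $|y_j|>\eta/2$, and there are at most $4\sum_ky_k^2/\eta^2$ such indices. As $\varphi$ is $1$-Lipschitz,
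\[
\sum_j|\varphi(\hat y_j)-\varphi(y_j)|\le\frac{4e}{\eta^2}\sum_ky_k^2 ,
\]
and the right-hand side tends to zero in probability. Let $N=b-D=\sum_j\lambda_j(\varphi(y_j)+\E x_j)$. By the choice of $\kappa$, we conclude that $\hat N-N\to0$ in probability.

By \eqref{eq:mgf}, $\E\cosh(b/2)=O(1)$. Also $\E D^4\le3(\Var D)^2+16\eta^2\Var D=O(1)$. Thus $\E N^4=O(1)$. Since $|N-\clip_LN|\le N^2/L$,
\[
\|\hat D-D\|_2\le\|N-\clip_LN\|_2+\|\clip_LN-\clip_L\hat N\|_2=O(1/L)+o(1).
\]
By \eqref{eq:K}, \eqref{eq:Q} and \eqref{eq:err}, the regret is at most $\frac{\eps^2}{2(1-\eps)^2}\,\rho\,\E[\hat D^2e^{4\eps|\hat D|}\sech a]$. As $|\hat D|\le|b|+L$, the moment $\E\exp(|\hat D|/2)$ is bounded for fixed $L$. Dropping the factor $e^{4\eps|\hat D|}$ therefore changes the expectation by $o(1)$, and the regret is at most
\begin{equation}\label{eq:red}
\frac{\eps^2}2\Big(\rho\,\E[D^2\sech a]+O(1/L)+o(1)\Big).
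\end{equation}

\subsubsection{The remaining error decouples from the optimal forecast}
We claim that
\begin{equation}\label{eq:dec}
\E[D^2\sech a]=\Var(D)\,\E\sech a+O(\eta).
\end{equation}
The argument is a leave-one-out expansion, as in Stein's method. Write $q=\sech$; the functions $q,q',q''$ are bounded by $1$. The pair $D_j=D-d_j$, $a_j=a-y_j$ is independent of $y_j$, and $\E|D_j|=O(1)$. We have
\[
\E[D^2q(a)]=\sum_j\E[d_j^2q(a)]+\sum_j\E[d_jD_jq(a)].
\]
In the first sum, replace $a$ by $a_j$, factor the expectation, and replace $a_j$ by $a$ again. This gives
\[
\big|\E[d_j^2q(a)]-\E d_j^2\,\E q(a)\big|\le\E[d_j^2|y_j|]+\E d_j^2\,\E|y_j|=O(\eta\,\E y_j^2).
\]
In the second sum, expand $q(a)=q(a_j)+y_jq'(a_j)+O(y_j^2)$. Since $\E d_j=0$ and $\E[d_jy_j]=\lambda_jv_j$,
\[
\E[d_jD_jq(a)]=\lambda_jv_j\,\E[D_jq'(a_j)]+O(\eta\,\E y_j^2).
\]
Now $\E[D_jq'(a_j)]$ differs from $\E[Dq'(a)]$ by at most $\E|d_j|+\E|D_j|\,\E|y_j|=O(\|y_j\|_2)$. By \eqref{eq:vj}, substituting one for the other costs another $O(\eta\,\E y_j^2)$. By \eqref{eq:sums} and \eqref{eq:beta}, the second sum is therefore $\E[Dq'(a)]\sum_j\lambda_jv_j+O(\eta)=O(\eta)$. This proves \eqref{eq:dec}.

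\subsubsection{The signals contain a Gaussian experiment}
In view of \eqref{eq:beta}, \eqref{eq:red} and \eqref{eq:dec}, it remains to prove
\begin{equation}\label{eq:last}
v\cdot\rho\,\E\sech a\le2c_*+o(1).
\end{equation}
The conditional variance of $\omega$ given the signals is $\sech^2a$. So by \eqref{eq:Q}, $\rho\,\E\sech a$ is the least mean square error in estimating $\omega$ from the signals, under the true law. We bound it by using only the statistic $S=\sum_jx_j$, where $x_j=\pm\eta$ if $y_j=\pm\infty$. Let $\E_\pm$ denote the true expectation given $\omega=\pm1$.

\emph{Means.} Let $\bar x_j=x_j-\E x_j$. This variable is nonnegative when $y_j=+\infty$ and nonpositive when $y_j=-\infty$. Hence
\[
\tfrac12(\E_+\bar x_j-\E_-\bar x_j)\ge\rho_j\Cov(x_j,\sinh y_j)\ge\rho_jv_j ,
\]
where the last step holds because $\sinh t-t$ is nondecreasing. By \eqref{eq:sums} and \eqref{eq:vj}, the number $\Delta=\frac12(\E_+S-\E_-S)$ is at least $v-O(\eta)$.

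\emph{Variances.} The standard deviation of $x_j$ under a law $P$ is $\min_{|c|\le\eta}\|(x_j-c)\sqrt{dP}\|_{L^2}$. So it changes by at most $2\eta\|\sqrt{dP}-\sqrt{dP'}\|_{L^2}$ when $P$ is replaced by $P'$. For $P=C_j^\pm$ and $P'=M_j/\rho_j$, Jensen's inequality and $|\E y_j|\le\ln(1/\rho_j)$ give
\[
\|\sqrt{dP}-\sqrt{dP'}\|_{L^2}^2=2-2\sqrt{\rho_j}\,\E e^{\pm y_j/2}\le2(1-\rho_j).
\]
By independence, \eqref{eq:sums} and the triangle inequality in $\R^m$, the standard deviation of $S$ in either state is $\sqrt{\Var S}+O(\eta)$. By \eqref{eq:vj}, $\Var S\le v$.

\emph{The limit.} It suffices to prove \eqref{eq:last} along subsequences on which $v$ converges, say to $\bar v$. The case $\bar v=0$ is trivial. Otherwise, pass to a further subsequence on which $\Var(S)/\Delta^2\to\sigma^2$, so that $\sigma^2\le1/\bar v$. Given $\omega$, the variable
\[
Z=\frac{S-\frac12(\E_+S+\E_-S)}{\Delta}
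\]
equals $\omega$ plus a sum of independent centered terms, each at most $2\eta/\Delta\to0$ in absolute value. By the central limit theorem, its conditional law converges to $\mathcal N(\omega,\sigma^2)$. Add independent centered normal noise of variance $1/\bar v-\sigma^2$, and call the result $Z'$. In each state, the mean square error of the estimator $\tanh(\bar vZ')$ converges to $\mmse(\bar v)$. So the left-hand side of \eqref{eq:last} is at most $\bar v\mmse(\bar v)+o(1)\le2c_*+o(1)$. \qed

\subsection{Proof of the lower bound in Proposition \ref{pro:stat}}\label{sec:lbs}
Assume $\eps>0$. By \eqref{eq:dual} there is $u\in\ker A$ with $\|u\|_1=1$ and $\one\cdot u=\eps$. Fix $v>0$ and let $\mu=\frac12$. Given $\omega$, let signal $j$ be normal with mean $\omega v|u_j|$ and variance $v|u_j|$. Then $y_j=s_j$, and the reports are $f=Ay$.

Since $Au=0$, we also have $f=Ay'$, where $y'=y-\omega\eps vu$. Given $\omega$, the coordinates of $y'$ are independent and normal, with means $\omega v(|u_j|-\eps u_j)$ and variances $v|u_j|$. Observing $y'$ is therefore equivalent to observing $\sqrt{v'}\,\omega+g$, where
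\[
v'=v\sum_{j:\,u_j\ne0}\frac{(|u_j|-\eps u_j)^2}{|u_j|}=v(1-2\eps^2+\eps^2)=(1-\eps^2)v .
\]
Let $H(t)$ be the conditional entropy of $\omega$ given $\sqrt t\,\omega+g$. The past is independent of the current period, so in every period the expected loss of any algorithm is at least $H(v')$. The expected loss of the optimal forecast is $H(v)$. By \cite{GSV}, $H'(t)=-\frac12\mmse(t)$, and $\mmse$ is nonincreasing. Hence the regret in every period is at least
\[
H(v')-H(v)\ge\tfrac12\eps^2\,v\mmse(v).
\]
Maximizing over $v$ completes the proof. \qed

\begin{remark}
Finite signal spaces give the same bound. In the construction $|y_j|$ is independent of $\omega$. Draw $k$ independent copies of each $|y_j|$ in advance. Let signal $j$ pick one of its copies uniformly, and attach a sign with the same conditional law as before. With probability at least $1-mT^2/k$, no copy is picked twice in $T$ periods. Conditionally on this event, and averaging over the initial draw, the play has exactly the law above. So for every algorithm, some finite structure has total regret at least $(1-mT^2/k)TH(v')-TH(v)$. Now let $k\to\infty$.
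\end{remark}

\subsection{Proof of the lower bounds in Proposition \ref{pro:dyn}}\label{sec:lbd}
Assume $\eps>0$, and take $u=(u_0,u_1,\dots,u_m)\in\ker A^+$ with $\|u\|_1=1$ and $\one\cdot u=\eps$. In the prior-ignorant case it comes from \eqref{eq:dual} for $A^+$. In the prior-aware case it comes from \eqref{eq:dual} for $A$, with $u_0=0$.

For $r\ge0$, consider a binary signal that is always \emph{silent} when $\omega=1$. When $\omega=-1$ it is silent with probability $e^{-2r}$, and otherwise it reveals the state. Silence has $y_j=r$, and $\rho_j=e^{-r}$. Exchanging the states gives such a signal for $r<0$, with $\rho_j=e^{-|r|}$.

In each period the adversary draws an independent fair sign $\sigma$. He sets $y_0=2\sigma u_0$, and gives signal $j$ the parameter $r=2\sigma u_j$. Then $\rho\ge e^{-2\|u\|_1}=e^{-2}$. When all signals are silent, $f=2\sigma A^+u=0$ and $a=2\sigma\eps$. By \eqref{eq:Q} this event has probability $\rho\cosh(2\eps)$, for either value of $\sigma$. On this event $\sigma$ is thus a fair sign, independent of everything that the aggregator knows. His best forecast is $w=0$, and his conditional regret is at least $K(2\eps,0)$. Off this event the conditional regret is nonnegative.

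For $x\ge0$ we have $K(x,0)\ge x^2/(2\cosh x)$. Indeed, both sides vanish at $0$. Their derivatives are $x\sech^2x$ and $x\sech^2x\,(\cosh x-\frac x2\sinh x)$, and the last factor is at most $1$ because $\tanh\frac x2\le\frac x2$. So the regret in every period is at least
\[
\rho\cosh(2\eps)K(2\eps,0)\ge2e^{-2}\eps^2 .
\]
For every algorithm, some fixed sequence of signs yields at least this average regret. \qed

\subsection{Proof of Theorems \ref{th:stat}, \ref{th:dyn} and \ref{th:ign}}\label{sec:thms}

\begin{proof}[Proof of Theorem \ref{th:stat}]
Let $B=\frac2n\Xi^\top(I-\frac1n\one\one^\top)$. Then $B\one=0$ and
\[
(BA)_{jk}=\frac{\xi_j\cdot\xi_k}n-\frac{\xi_j\cdot\one}n\cdot\frac{\xi_k\cdot\one}n .
\]
By Hoeffding's inequality and a union bound, w.h.p.\ all the numbers $|\xi_j\cdot\one|/n$ and $|\xi_j\cdot\xi_k|/n$ with $j\ne k$ are at most $\sqrt{6\ln m/n}$. Then $\sqrt{\ln2m}\,\max_{j,k}|(BA-I)_{jk}|=O(\ln m/\sqrt n)\to0$. The theorem now follows from Lemma \ref{lem:defect} and Proposition \ref{pro:inc}.
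\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dyn}]
The first claim follows from Lemma \ref{lem:defect} and Proposition \ref{pro:dyn}. For the second, apply \eqref{eq:Q} to a single signal with law $\mathcal N(\omega v,v)$ and $\mu=\frac12$. This gives $\mmse(v)=e^{-v/2}\,\E\sech(\sqrt v\,g)$. The squares of $\sech$ and of the $\mathcal N(0,v)$ density have integrals $2$ and $1/(2\sqrt{\pi v})$. By Cauchy--Schwarz, $\E\sech(\sqrt v\,g)\le(\pi v)^{-1/4}$. Hence
\[
c_*\le\tfrac12\pi^{-1/4}\max_vv^{3/4}e^{-v/2}=\tfrac12\pi^{-1/4}\Big(\frac3{2e}\Big)^{3/4}<0.241 .
\]
Since $2e^{-2}/0.241>1.12$, the claim follows from Theorem \ref{th:stat}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ign}]
We estimate $\eps(A^+)$ and apply Proposition \ref{pro:dyn}.

The matrix $A^+$ has the same rank as $[\,\one\mid\Xi\,]$. Multiplying the rows of the latter by independent fair signs produces a uniform sign matrix. A uniform square sign matrix is nonsingular w.h.p.\ \cite{KKS}. So if $m<n$, then w.h.p.\ $A^+$ is injective and $\eps(A^+)=0$.

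Next let $m-n\to\infty$. Let $\Pi$ be the orthogonal projection onto $\ker\Xi$, let $u=\Pi\one$, and let $S=\one\cdot u=\|u\|_2^2$. Then $Au=\frac S2\one$, so $(-\frac S2,u)\in\ker A^+$. This vector has sum $S/2$, and its $\ell_1$ norm is at most $\frac32\|u\|_1\le\frac32\sqrt{mS}$. Thus $\eps(A^+)^2\ge S/(9m)$. The law of $\Xi$ is invariant under sign changes of columns. So $S$ has the law of $\zeta^\top\Pi\zeta$, where $\zeta$ is an independent uniform sign vector. Given $\Xi$, this variable has mean $k=\dim\ker\Xi\ge m-n$ and variance at most $2k$. Therefore $S\ge(1-o(1))(m-n)$, and the claim follows because $2e^{-2}/9>0.03$.

Finally, let $\ln m=o(n)$ and take $h=\frac4{3n}\one$. Then $h\cdot\one=\frac43$, and by Hoeffding's inequality the coordinates of $A^\top h$ are $\frac23+o(1)$, uniformly. So $\eps(A^+)\le\frac13+o(1)$, and $4e^{-2}/9+1/81<0.08$.
\end{proof}

\appendix
\section{Proof of the Lemma on the Defect of a Typical Matrix}\label{ap:defect}

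By passing to subsequences, we may assume that $m/n\to\alpha\in(1,\infty]$. In both cases below we use that $Au=0$ if and only if $\Xi u+(\one\cdot u)\one=0$.

\begin{proof}[Proof of Lemma \ref{lem:defect} for $\alpha<\infty$]
The statistical dimension of a closed convex cone $\mathcal K\subset\R^d$ is $\delta(\mathcal K)=\E\operatorname{dist}(G,\mathcal K^\circ)^2$, where $G$ is a standard normal vector and $\mathcal K^\circ$ is the polar cone \cite{ALMT}. We use the following case of \cite[Theorem I]{OT}. Let the cones $\mathcal K\subset\R^d$ contain no line, and suppose that $d/n$ and $\delta(\mathcal K)/n$ converge to positive finite limits. If the second limit exceeds $1$, then w.h.p.\ the kernel of a uniform $n\times d$ sign matrix contains a nonzero vector of $\mathcal K$. If it is less than $1$, then w.h.p.\ it does not.

Fix $\tau>0$, put $t=\tau/\sqrt n$, and let
\[
\mathcal K=\{(u_0,u)\in\R^{1+m}:\ u_0=\one\cdot u,\ \ t\|u\|_1\le u_0\}.
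\]
This cone contains no line. By \eqref{eq:dual}, $\eps(A)\ge t$ if and only if the kernel of $[\,\one\mid\Xi\,]$ contains a nonzero vector of $\mathcal K$. Multiplying the rows by independent fair signs preserves the kernel and produces a uniform sign matrix. So it remains to compute $\delta(\mathcal K)$.

The polar cone consists of the vectors $(-r-c,\ p+c\one)$ with $r\ge0$, $c\in\R$ and $\|p\|_\infty\le tr$. Writing $\lambda=tr$, we get
\[
\frac1n\operatorname{dist}(G,\mathcal K^\circ)^2=\min_{\lambda\ge0,\ c\in\R}\Big[\Big(\frac{G_0+c}{\sqrt n}+\frac\lambda\tau\Big)^2+\frac1n\sum_{j=1}^m(|G_j-c|-\lambda)_+^2\Big].
\]
The bracket is convex in $(\lambda,c)$. By the law of large numbers it converges pointwise, in probability, to $\lambda^2/\tau^2+\alpha\,\E(|g-c|-\lambda)_+^2$. This limit has bounded sublevel sets, so by convexity the minima converge as well. The limit is even and convex in $c$, so we may take $c=0$. The left-hand side is at most $\|G\|_2^2/n$, and is thus uniformly integrable. Therefore
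\[
\frac{\delta(\mathcal K)}n\to\min_{\lambda\ge0}\Big[\frac{\lambda^2}{\tau^2}+\alpha\psi(\lambda)\Big]>0 .
\]
At $\lambda=0$ the bracket equals $\alpha>1$. For $\lambda>0$, comparing it with $1$ amounts to comparing $1/\tau^2$ with $(1-\alpha\psi(\lambda))/\lambda^2$. So the minimum exceeds $1$ if $\tau^2<\Lambda(\alpha)$, and is less than $1$ if $\tau^2>\Lambda(\alpha)$. Hence $n\,\eps(A)^2\to\Lambda(\alpha)$ in probability.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:defect} for $\alpha=\infty$]
Put $\Gamma=\sqrt{2\ln(m/n)}$, so that $\Gamma\to\infty$ and $\Gamma=o(\sqrt n)$. We have to show that $\eps\sqrt n=(1+o(1))\Gamma$, where $\eps=\eps(A)$.

\emph{Upper bound.} Let $u$ attain the maximum in \eqref{eq:dual}, so that $\Xi u=-\eps\one$. With $X_j=\xi_j\cdot\one/\sqrt n$ we get
\begin{equation}\label{eq:split}
\eps\sqrt n=-\sum_ju_jX_j\le\Gamma+\|u\|_2\Big(\sum_j(|X_j|-\Gamma)_+^2\Big)^{1/2}.
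\end{equation}
By Hoeffding's inequality,
\[
\E(|X_j|-\Gamma)_+^2\le\int_0^\infty4x\,e^{-(\Gamma+x)^2/2}\,dx\le\frac{4n}{m\Gamma^2}.
\]
So by Markov's inequality, the last sum in \eqref{eq:split} is w.h.p.\ at most $n/\Gamma$.

By \cite[Theorem 5.2]{BDDW} there is an absolute constant $c_0>0$ with the following property. If $k\le c_0n/\ln(m/k)$, then w.h.p.\ $\frac12\|x\|_2\le\|\Xi x\|_2/\sqrt n\le\frac32\|x\|_2$ for all $x$ with at most $k$ nonzero coordinates. For large $n$ this applies to $k=\lfloor c_0n/\Gamma^2\rfloor$, which tends to infinity. Split $u$ into blocks $u^0,u^1,\dots$ of $k$ coordinates, in decreasing order of absolute value. Then $\|u^i\|_2\le\|u^{i-1}\|_1/\sqrt k$ for $i\ge1$, and so $\sum_{i\ge1}\|u^i\|_2\le1/\sqrt k$. As $\|\Xi u\|_2=\eps\sqrt n$, we obtain $\frac12\|u^0\|_2\le\eps+\frac3{2\sqrt k}$. Hence $\|u\|_2\le2\eps+4/\sqrt k$. Now \eqref{eq:split} gives
\[
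\eps\sqrt n\le\Gamma+\frac{2\eps\sqrt n+O(\Gamma)}{\sqrt\Gamma},
\]
so $\eps\sqrt n\le(1+o(1))\Gamma$.

\emph{Lower bound.} Fix $\gamma\in(0,1)$ and let $t=\gamma\Gamma/\sqrt n$, so that $t\to0$ and $nt^2\to\infty$. Let $\xi$ be a uniform sign vector, and let $x=(\one+\xi)/2$ be the corresponding column. We claim that for large $n$,
\begin{equation}\label{eq:depth}
\Pro(|h\cdot x-1|\ge t)\ge p:=(n/m)^{\gamma}\qquad\text{for every }h\in\R^n .
\end{equation}
This is clear for $h=0$. Otherwise put $s=h\cdot\one/2$, so that $h\cdot x-1=(s-1)+h\cdot\xi/2$. Suppose that $|h\cdot\xi|\ge t\|h\|_1$ and that $(s-1)\,h\cdot\xi\ge0$. Then $|h\cdot x-1|\ge|s-1|+t|s|\ge t$. By symmetry, the probability in \eqref{eq:depth} is therefore at least $\Pro(Z\ge0)$, where $Z=\sum_i|h_i|(\xi_i-t)$.

Let $\Pro_t$ be the law under which the signs $\xi_i$ are independent with mean $t$. Then $\E_tZ=0$, and $\E_tZ^4\le3(\E_tZ^2)^2$ for $t\le\frac12$. The inequalities of Cauchy--Schwarz and H\"older give
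\[
\Pro_t(Z\ge0)\ge\frac{(\E_t|Z|)^2}{4\,\E_tZ^2}\ge\frac{(\E_tZ^2)^2}{4\,\E_tZ^4}\ge\frac1{12}.
\]
Under $\Pro_t$, the variable $\ln(d\Pro_t/d\Pro)=\sum_i\ln(1+t\xi_i)$ has mean $(1+o(1))nt^2/2$ and variance $O(nt^2)$. By Chebyshev's inequality it is at most $(1+o(1))nt^2/2$ with $\Pro_t$-probability $1-o(1)$. Consequently $\Pro(Z\ge0)\ge(n/m)^{\gamma^2+o(1)}$, uniformly in $h$. This proves \eqref{eq:depth}.

The sets $\{x:|h\cdot x-1|\ge t\}$ are unions of two half-spaces, so they form a class of VC dimension $O(n)$. By the net theorem \cite{BEHW}, a sample of size $O(\frac np\ln\frac1p)$ w.h.p.\ meets every set in such a class that has probability at least $p$. Since $\gamma<1$, we have $\frac np\ln\frac1p=o(m)$. So w.h.p., for every $h$, some column $x$ of $A$ satisfies $|h\cdot x-1|\ge t$. Thus $\eps\sqrt n\ge\gamma\Gamma$, and $\gamma<1$ was arbitrary.
\end{proof}

\end{document}
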